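# Outlier-Free Hopfield Layers for Transformers: One-Bit Simulation and a Sharp Threshold for the Logit Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which outliers a transformer needs. Outlier-efficient Hopfield layers ($\mathtt{OutEffHop}$) were introduced to suppress large activations, which were attributed to a wide range of attention logits. We prove that large activations are dispensable, while a wide logit range is not.

Every log-precision transformer on $n$ tokens with head dimension $n^{o(1)}$ is simulated, on every input, by an $\mathtt{OutEffHop}$ network whose stored activations are all $\pm1$. The size overhead is $n^{o(1)}$, even for outliers polynomial in $n$.

The logit range $G$ obeys a sharp law. If head outputs are stochastically rounded to $b$ bits, associative recall is possible at size $n^{o(1)}$ exactly when $G+b\ln4\ge(1-o(1))\ln n$. The lower bound is unconditional and holds at every depth. For heads of logarithmic dimension, range $\ln n$ also suffices to simulate outliers as large as $2^{o(\log n/\log\log n)}$. For wide heads this fails: Hopfield retrieval with separation $\Delta$ in dimension $d$ needs range $\min(1/\Delta,d)$ up to logarithmic terms, even with arbitrary feature maps and polynomially many adaptive steps.

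## 1 Introduction

We ask whether the outliers of a transformer can be removed without changing what it computes. The question matters because a few large entries set the quantization step of a whole tensor (Dettmers et al., 2022; Bondarenko et al., 2023).

Hu et al. (2024a) trace these entries to the wide range of $QK^{\mathsf T}$. They add a "no-op" state to the modern Hopfield model, recover the $\mathrm{Softmax}_1$ attention of Miller (2023), and measure lower kurtosis and better 8-bit accuracy. Their theorems concern convergence, retrieval error, capacity and generalization, and leave open how far outlier removal can go. Later experiments point both ways. Kaul et al. (2024) train accurate models with few outliers, while Qiu et al. (2026) find that clipping outliers does damage.

We separate three quantities: the size of the stored activations, the range of the logits, and the resolution of the head outputs. Our simulations replace one head by many simple heads, each of which tests a guess about the original logits. The no-op state lets a head with a wrong guess return nothing. The weight on that state also measures how many memories fit the guess.

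**Contributions.**

- **Activation outliers are removable** (Theorem 3.1). Binary activations and ternary weights simulate log-precision transformers at subpolynomial overhead, with no extra tokens. Splitting an outlier across channels (Zhao et al., 2019) would cost a factor polynomial in its size.
- **Narrow heads need range at most $\ln n$** (Theorem 3.2). Each bit of resolution replaces another $\ln 2$ of range, down to a constant.
- **Recall has a sharp range–resolution threshold** (Theorem 3.3). Below it, every network needs polynomial size, whatever its depth. At the threshold, two layers suffice.
- **Wide heads need wide logits** (Theorem 3.4). For $\Delta\ge1/d$, ordinary Hopfield retrieval already has optimal range up to logarithmic factors. The no-op state does not change this.

## 2 Quantized Hopfield Networks

This section defines the networks and the resources that we count. We write $\log=\log_2$ and $\nu=\log n$.

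### 2.1 Background

A head with queries $q_i$, keys $k_j$ and scalar values $v_j$ returns

$$
o_i=\frac{\sum_j e^{z_{ij}}v_j}{K+\sum_j e^{z_{ij}}},\qquad z_{ij}=\beta\langle q_i,k_j\rangle .
\tag{2.1}
$$

The sums run over the *visible* tokens: all of them, or those with $j\le i$ under a causal mask. The constant $K\ge0$ is the weight of the no-op state. The case $K=0$ is softmax retrieval (Ramsauer et al., 2020), and $K=1$ is $\mathtt{OutEffHop}$. Any other positive $K$ amounts to shifting the logits of $\mathtt{OutEffHop}$. A vector-valued head counts as several scalar heads.

**Definition 2.1 (Network).** Each of $n$ tokens has a state, initially its input and position. In each layer, a token computes its queries, keys and values from its own state. It then updates that state using its own head outputs. These tokenwise maps may use private random bits.

The *attention size* is the sum of the query dimensions of all heads in all layers. When the tokenwise maps are circuits, the *total size* also counts their gates.

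### 2.2 Networks With and Without Outliers

**Definition 2.2 (Precision-$p$ Transformer).** This is a network with $\beta=1$, $K\in\{0,1\}$ and deterministic Boolean circuits as tokenwise maps. Entries of queries, keys and values are multiples of $2^{-p}$ in $[-2^p,2^p]$, where $p\ge1$. Each $o_i$ is rounded up or down to a multiple of $2^{-p}$. A *run* is any computation that follows these rules.

The definition covers finite-precision feed-forward blocks, normalization, gating and residual connections. With $p=O(\log n)$, outliers may be polynomial in $n$.

**Definition 2.3 (Binary Network).** A network is *binary* if all states, queries, keys and values have entries $\pm1$, and its tokenwise maps are compositions of maps $x\mapsto\operatorname{sign}(Wx)$ with $W$ ternary.

Every stored tensor of a binary network has infinity norm 1 and uncentered kurtosis 1, the least possible kurtosis. Every Boolean circuit can be written in this form, since AND is $\operatorname{sign}(x+y-1)$ and NOT is $-x$.

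### 2.3 Range and Resolution

**Definition 2.4.** A network has *range* $G$ if $\max_jz_{ij}-\min_jz_{ij}\le G$ always holds, over the visible tokens, in every row of every head. It has *resolution* $b\ge0$ if its values lie in $[-1,1]$ and each output is replaced by

$$
2^{-b}\lfloor 2^bo_i+U\rfloor,
$$

with a fresh uniform $U\in[0,1)$.

This is stochastic rounding. Resolution is relative to the largest value: values of size $R$ and a rounding step $s$ give $b=\log(R/s)$. Thus outliers among the values count toward $b$. The no-op logit does not count toward $G$, which only strengthens our lower bounds.

## 3 Theoretical Analysis

We first remove activation outliers, then reduce the logit range, and then prove the limits of that reduction.

### 3.1 Removing Activation Outliers

**Theorem 3.1 (One-Bit Simulation).** Let $\mathcal T$ be a precision-$p$ transformer with $L$ layers, total size $S$ and head dimension at most $d$. Put $P=p+\lceil\log(2nd)\rceil$. For every integer $1\le\kappa\le P$, there is a deterministic binary network that computes a run of $\mathcal T$ on every input. It has the same mask, $2\kappa L$ layers of $\mathrm{Softmax}_1$ heads, and total size

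$$
S\cdot\big(2^{P/\kappa}(dP)^{\kappa}\big)^{O(1)} .
$$

It keeps one bit of each head output, and tolerates arbitrary errors of size $1/(8n)$ in those outputs.

*Proof Sketch.* A comparison of a large logit with a threshold is a disjoint union of systems of equations with small coefficients. Binary heads count the memories that solve each system. These counts determine a piecewise Taylor expansion of (2.1). See Appendix C.1. ∎

**Remark 3.1.** Let $p=O(\log n)$ and $d=n^{o(1)}$. Taking $\kappa=\lceil\sqrt{P/\log(dP)}\rceil$ gives overhead $n^{o(1)}$. For any fixed $\varepsilon>0$, a constant $\kappa$ gives overhead $O(n^\varepsilon)$ and only a constant factor more attention layers. As in practical low-bit inference, sums inside a head use a wider accumulator.

### 3.2 Reducing the Logit Range

The network of Theorem 3.1 may still have widely spread logits. For narrow heads we can remove this spread too.

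**Theorem 3.2 (Range Reduction).** Let $\mathcal T$ be as above, with $S\le n$ and

$$
(d+\log n)(p+\log d)=o\big(\log^2n/\log\log n\big).
\tag{3.1}
$$

Suppose $G\ge1$, $b=O(\log n)$ and

$$
G+b\ln2\ge(1-o(1))\ln n .
$$

Then a binary network of range $G$ and resolution $b$ computes a run of $\mathcal T$ on each input with probability at least $1-1/n$. It has the same mask, $L$ layers and total size $Sn^{o(1)}$.

*Proof Sketch.* We guess a short algebraic certificate for each logit and test it by fingerprints. A finite difference in $\beta$ cancels the memories that fail the test. The no-op weight reveals how many remain. See Appendix C.2. ∎

### 3.3 The Recall Threshold

Let $n$ be a power of two. In *associative recall*, each token holds a name, a bit and a requested name. The names form a permutation of $\{0,1\}^\nu$. Each token must output the bit stored under the name that it requests.

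*Copying* is the special case in which names are positions, token $n/2+j$ requests token $j$, and only the second half must answer.

**Theorem 3.3 (Range–Resolution Threshold).**

1. Suppose a network of range $G$, resolution $b$ and attention size $S$ copies uniformly random bits with average accuracy at least $2/3$. Then
$$
G+b\ln4\ \ge\ \ln n-3\ln(S\log n)-O(1).
$$
This holds for every depth, every $K\ge0$ and either mask. States, queries and keys may be real, and tokenwise maps may be arbitrary measurable functions.

2. Suppose $G\ge1$, $b=O(\log n)$ and $G+b\ln4\ge(1-o(1))\ln n$. Then a two-layer unmasked binary $\mathrm{Softmax}_1$ network of range $G$, resolution $b$ and total size $n^{o(1)}$ solves associative recall. On each input, all tokens are correct with probability at least $1-1/n$.

*Proof Sketch.* Below the threshold, a small sample of memories predicts almost all rounded outputs of a head, so the head carries little information. At the threshold, a group of heads applies a Walsh–Hadamard transform along the token axis. One layer spreads each bit over many tokens, and the next collects it. See Appendices C.3 and C.4. ∎

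**Remark 3.2.** Recall does not require peaked attention. At $G=1$ the weights in a row differ by at most a factor $e$, and $(\frac12+o(1))\log n$ bits are necessary and sufficient.

In the low-bit regime, Theorems 3.2 and 3.3 meet.

**Corollary 3.3.1.** Let $b=o(\log n)$ and fix $\varepsilon\in(0,1)$.

- At range $\ln n$, binary networks simulate every transformer with $S\le n$, $d=O(\log n)$ and $p=o(\log n/\log\log n)$, at overhead $n^{o(1)}$.
- At range $(1-\varepsilon)\ln n$, every network needs attention size $n^{\varepsilon/3-o(1)}$ even to copy.

### 3.4 Wide Heads Need Wide Logits

We now consider Hopfield retrieval from unit patterns $\xi_1,\dots,\xi_n\in\mathbb R^d$ with a unit query $q$.

**Definition 3.1 (Retrieval Network).** Each head computes its $j$th key and value from $(j,\xi_j)$ by arbitrary measurable maps. One query token probes the heads in turn. It chooses each query vector from $q$, earlier rounded outputs and random bits. It may also attend to a key and value of its own.

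Each probe counts toward the attention size. Range $G$ means that the logits of each probe, over all positions and all possible patterns, lie in an interval of length $G$.

This includes iterated, multi-head and kernelized Hopfield retrieval. The network *detects with separation* $\Delta\in(0,1]$ if it distinguishes the following cases with probability at least $2/3$:

- Every pattern is a no-op, meaning $\langle q,\xi_j\rangle\le0$.
- One pattern has similarity at least $\Delta$, and all others are no-ops.

One head does this with range $2\ln(16n)/\Delta$. Take $\beta=\ln(16n)/\Delta$, $K=4n$ and all values 1. Its output is at most $1/5$ in the first case and at least $4/5$ in the second.

**Theorem 3.4 (Range Lower Bound for Retrieval).** There is a constant $c>0$ such that the following holds for all large $n$. If a retrieval network with $S2^b\le n^{1/5}$ detects with separation $\Delta$, then

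$$
(G+\log n)\log(2S)\ \ge\ c\min(1/\Delta,\ d).
$$

*Proof Sketch.* With small range, the event that a pattern receives large weight is approximated by a function in a low-dimensional space. The spherical averages of such functions vary slowly with similarity. So the relevant pattern cannot stand out unless many no-op patterns do. See Appendix C.5. ∎

**Remark 3.3.** Condition (3.1) is nearly optimal. For $p=O(\log\log n)$, it allows any $d=o(\log^2n/(\log\log n)^2)$.

Now take $d=\lceil\log^2n\rceil$ and $\Delta=1/d$. The detecting head above works at precision $O(\log\log n)$, with one extra coordinate to absorb $K$. Suppose it had a one-layer simulation with $G=\ln n$, $b=O(1)$ and size $n^{o(1)}$. Every possible logit would lie within $G$ of the query token's own logit. We would obtain a retrieval network of range $2G$, contradicting Theorem 3.4.

## 4 Conclusion and Discussion

Large activations and widely spread logits are separate resources. In the log-precision regime, activation outliers can be eliminated at subpolynomial cost. The logit range cannot be eliminated at low resolution. Its threshold is $\ln n$ for narrow heads, and it grows almost linearly with the dimension for finely separated retrieval.

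**Limitation and Future Work.** The results concern what networks can compute. They do not say what training finds, and the overheads are too large for direct use. The lower bounds assume stochastic rounding. They therefore cover networks that tolerate all errors of size $2^{-b}$, but not networks that exploit an exact deterministic rounding boundary.

Two cases remain open. Between the lines $G+b\ln4=\ln n$ and $G+b\ln2=\ln n$, we obtain recall but not general simulation. Also, Theorem 3.4 does not allow the stored patterns to interact with one another.

## Impact Statement

This work is theoretical. It may help distinguish the numerical costs that better designs can avoid from those that retrieval itself imposes.

# Supplementary Material

## A Related Works

**Outliers and Attention Sinks.** Bondarenko et al. (2023) and Sun et al. (2026) connect outliers to attention sinks empirically. Ran-Milo (2026) proves that certain tasks force softmax attention to use a sink. Súkeník et al. (2026) compare sinks with other ways to switch a head off. These theorems concern attention patterns, whereas ours concern magnitudes. Rotations (Ashkboos et al., 2024) flatten coordinates but preserve token norms and logits.

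**Precision and Expressivity.** Merrill and Sabharwal (2023) simulate log-precision transformers by threshold circuits of size polynomial in $n$. Theorem 3.1 stays within the transformer architecture and uses subpolynomial size per token. Chakrabarti et al. (2026) prove precision lower bounds for one-layer transformers. Our simulation uses extra layers and wider accumulators, so there is no conflict.

**Bounded Logits.** It is known that bounded logits disperse attention, and that scaling by $\log n$ restores its sharpness (Hahn, 2020; Chiang and Cholak, 2022; Veličković et al., 2025; Chen et al., 2025). Theorem 3.3 needs no continuity of the tokenwise maps, and shows that dispersion alone does not prevent recall.

Alman and Song (2023) and Hu et al. (2024b) give conditional running-time thresholds in the size of the entries. Jelassi et al. (2024) bound copying by the state size of a recurrent model. Wu et al. (2024) learn feature maps that separate a given memory set. Theorem 3.4 limits feature maps fixed before the memories are chosen.

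**Sources of the Techniques.** Lemma C.2 combines the threshold decomposition of Hansen and Podolskii (2010) with the digit splitting and squaring of Abboud, Lewi and Williams (2014). The certificates in Appendix C.2 adapt the protocol of Aaronson and Wigderson (2009), as used for inner-product search by Abboud, Rubinstein and Williams (2017).

Sampling keys is a standard way to approximate attention (Zandieh et al., 2023). Random signs before a Hadamard transform come from Ailon and Chazelle (2009). Lemma C.3 is a spherical version of the symmetrization method of Razborov (2003).

## B Supplementary Backgrounds

We use three elementary observations.

**(E1) Sign encoding.** For integer vectors $a,a'\in[-B,B]^m$, there are sign vectors of length $4B^2m$, depending on $a$ and $a'$ respectively, with inner product $4\langle a,a'\rangle$. To see this, write twice each entry as a sum of $2B$ signs and expand the products.

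**(E2) Ratios.** If $o=A/Z$ and $o'=A'/Z'$, with $Z,Z'>0$ and $|o'|\le R$, then
$$
|o-o'|\le\big(|A-A'|+R|Z-Z'|\big)/Z .
$$

**(E3) Rounding.** Stochastic rounding is unbiased, and $\Pr(\lfloor x+U\rfloor\ne\lfloor y+U\rfloor)\le|x-y|$.

We also use the inequalities of Hoeffding and Fano, and four standard facts.

**(F1) Step polynomials** (Gilyén et al., 2019). For $\delta,\epsilon\in(0,\frac12)$, there is a polynomial of degree $O(\delta^{-1}\log(1/\epsilon))$ that maps $[-1,1]$ into $[0,1]$, is at most $\epsilon$ on $[-1,-\delta]$, and is at least $\frac12$ on $[0,1]$.

**(F2) Spherical averages** (Atkinson and Han, 2012). Let $d\ge3$. Averaging a function over $\{\xi\in\mathbb S^{d-1}:\langle q,\xi\rangle=\rho\}$ multiplies its degree-$l$ spherical harmonic by
$$
P_l(\rho)=\mathbb E\big(\rho+\mathrm i\sqrt{1-\rho^2}\,w\big)^l .
$$
Here $w$ is one coordinate of a uniform point of $\mathbb S^{d-2}$, and $P_l$ is a polynomial of degree $l$. Since $\Pr(|w|>\frac12)\le2e^{-(d-1)/8}$,
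$$
|P_l(\rho)|\le2^{-l/2}+2e^{-(d-1)/8}\qquad\text{for }|\rho|\le\tfrac12 .
$$

**(F3) Derivatives.** If $f$ has degree at most $m$ and $|f|\le2$ on $[-\frac12,\frac12]$, then $|f^{(\kappa)}|\le2(Cm)^\kappa$ on $[-\frac14,\frac14]$ for $1\le\kappa\le m$. Indeed, the Bernstein–Walsh inequality gives $|f|\le2e^{O(ms)}$ within complex distance $s\le\frac18$ of this interval. Apply Cauchy's estimate with $s=\kappa/(8m)$.

**(F4) Uniform convergence.** For $n$ independent points and a class of sets of VC dimension $V\ge1$, the expected largest deviation of an empirical frequency from its mean is $O(\sqrt{V\log n/n})$. This follows from symmetrization and Sauer's lemma, and does not require identical distributions.

## C Proofs of Main Text

### C.1 Theorem 3.1

**Lemma C.1 (Counting).** Suppose each token $i$ knows integer vectors $a_i,a_i'\in[-B,B]^m$, and $F_{ij}=\langle a_i,a'_j\rangle\ge0$ for all $i,j$. Let $N_i$ be the number of visible $j$ with $F_{ij}=0$.

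A binary $\mathrm{Softmax}_1$ network tells each token whether $N_i>0$ in one layer, and computes $N_i$ in $\kappa$ layers. Its size is polynomial in $m,B,\kappa,n^{1/\kappa}$ and $\log n$. It keeps one bit per head and tolerates errors of size $1/(8n)$.

*Proof.* We count even and odd positions separately. Call the tokens of the chosen parity *real* and the others *ballast*. Number the ballast tokens $1,2,\dots$ from the left, and group them by the largest power of two dividing their number.

Suppose token $i$ sees $r$ ballast tokens, and put $r_g=\lfloor r/2^g\rfloor$. It sees $\lceil r_g/2\rceil$ members of group $g$, and $r_{g+1}$ members of higher groups. By downward induction on $g$, every integer $\tau\in[0,r]$ is the visible size of a union of groups.

Given $\tau$, token $i$ selects such a union. Put $F'_{ij}=F_{ij}$ for real $j$. For ballast $j$, put $F'_{ij}=0$ if its group is selected, and $F'_{ij}=1$ otherwise. This is an integer inner product in dimension $m+O(\log n)$, since real and ballast keys can use disjoint coordinates.

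By (E1), a binary head realizes the logits $-\ln(16n^2)F'_{ij}$. Give real tokens value $1$ and ballast tokens value $-1$. If $N$ visible real tokens have $F_{ij}=0$, the numerator in (2.1) is within $1/(16n)$ of $N-\tau$. The no-op state keeps the denominator in $[1,n+1]$. Hence

$$
N>\tau\ \Rightarrow\ o_i\ge\frac{15}{32n},\qquad\qquad N\le\tau\ \Rightarrow\ o_i\le\frac1{16n}.
$$

Comparing $o_i$ with $1/(4n)$ decides whether $N>\tau$, with the stated tolerance. The choice $\tau=0$ tests for a match. Since $N\le r+1$, these tests determine $N$. A search with $\lceil(n+1)^{1/\kappa}\rceil$ parallel tests per layer takes $\kappa$ layers. ∎

**Lemma C.2 (Small Equations).** Let $w\in\mathbb Z^m$ have entries of magnitude less than $B^\kappa$. There is an explicit list of at most $\kappa(2m+1)^\kappa(4mB+1)$ nonnegative quadratic polynomials in $x\in\{0,1\}^m$ with the following properties. Their coefficients are integers of size $\mathrm{poly}(m,B,\kappa)$. Exactly one vanishes if $\langle w,x\rangle\ge0$, and none vanishes otherwise.

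*Proof.* Write $w=\sum_{t<\kappa}B^tw^{(t)}$ in base $B$, giving each digit the sign of its entry. Put

$$
y_t=\langle w^{(t)},x\rangle,\qquad s_\kappa=0,\qquad s_t=Bs_{t+1}+y_t .
$$

Then $s_0=\langle w,x\rangle$ and $|\langle w,x\rangle-B^ts_t|<mB^t$.

Scan $t=\kappa-1,\dots,0$, and stop when $|s_t|>m$ or $t=0$. At that index, $\langle w,x\rangle\ge0$ holds exactly when $s_t\ge0$.

Call $(s_{\kappa-1},\dots,s_t)$ the *record* of $x$. All its entries but the last lie in $[-m,m]$. The last has magnitude at most $2mB$, and magnitude greater than $m$ unless $t=0$. The number of sequences with these properties is within the stated bound. Such a sequence is the record of $x$ exactly when

$$
\sum_{u=t}^{\kappa-1}(y_u-s_u+Bs_{u+1})^2=0 .
$$

Keep the polynomials of the sequences whose last entry is nonnegative. ∎

*Proof of Theorem 3.1.* It suffices to simulate one head in $2\kappa$ layers. The heads of a layer run in parallel, and the tokenwise circuits are copied.

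**Step 1: Exact sums.** Let $x_j\in\{0,1\}^m$ contain the bits of $k_j$ and $v_j$ and a constant 1, so $m=O(dP)$. For any integer $\theta$ of magnitude $2^{O(P)}$ chosen by token $i$,

$$
4^pz_{ij}-\theta=\langle w_i,x_j\rangle ,
$$

where token $i$ knows $w_i$ and its entries have magnitude $2^{O(P)}$.

Apply Lemma C.2 with $B=2^{O(P/\kappa)}$. Given a monomial $\mu$, add $1-\mu(x_j)$ to each polynomial. Each result is the inner product of a coefficient vector known to $i$ and a vector of monomials known to $j$. Lemma C.1 therefore computes

$$
\sum_j\mu(x_j)\,\mathbf 1[4^pz_{ij}\ge\theta]
\tag{C.1}
$$

exactly in $\kappa$ layers, and tests whether it is zero in one layer. Subtraction gives the same sums over intervals of logits.

**Step 2: The maximum.** Using $2^{O(P/\kappa)}$ parallel zero tests per layer, token $i$ finds $z^*=\max_jz_{ij}$ in $\kappa$ layers. If $K=1$ and $z^*<-10P$, then zero is a valid rounding of $o_i$. Otherwise, multiply the numerator and denominator of (2.1) by $e^{-z^*}$. The new denominator is at least 1.

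**Step 3: The exponential.** Discard the terms with $z_{ij}-z^*\le-10P$. Cut $(-10P,0]$ into intervals of length $2^{-\lceil10P/\kappa\rceil}$. On each, replace the exponential by its Taylor polynomial of degree $\kappa-1$. Every weight changes by at most $2^{-10P}$.

Both $z_{ij}$ and $v_j$ are linear in $x_j$. So the approximate sums are linear combinations of sums (C.1) with $\deg\mu\le\kappa$, and token $i$ knows the coefficients. There are $2^{O(P/\kappa)}(dP)^{O(\kappa)}$ such sums. We compute them in parallel in $\kappa$ more layers.

By (E2), the resulting ratio has error at most $4n2^{p-10P}\le2^{-p-3}$. Token $i$ evaluates it within another $2^{-p-3}$, using $\mathrm{poly}(P)$-bit arithmetic, and rounds to the nearest multiple of $2^{-p}$. The result is less than $2^{-p}$ from $o_i$, so it is a valid rounding. All sizes are polynomial in $2^{P/\kappa}(dP)^\kappa$. ∎

### C.2 Theorem 3.2

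*Proof.* We simulate one head in one layer. Put

$$
p'=p+\lceil\log2d\rceil,\qquad \varrho=\frac{(d+\nu)p'\log\nu}{\nu^2},\qquad t=\Big\lceil\frac{\varrho^{1/3}\nu}{p'}\Big\rceil,\qquad\lambda=\lceil\varrho^{-1/3}\log\nu\rceil .
$$

By (3.1), $\varrho\to0$. Hence

$$
tp'=o(\nu),\qquad\lambda\lceil d/t\rceil=o(\nu),\qquad\lambda/\log\nu\to\infty .
\tag{C.2}
$$

**Step 1: Certificates.** Pad the integer vectors $2^pq_i$ and $2^pk_j$ with zeros, and cut them into $\lceil d/t\rceil$ blocks of length $t$. Let $Q_{iu}(X)$ have the $u$th query block as its coefficients. Let $R_{ju}(X)$ have the reversed $u$th key block as its coefficients. Define

$$
\Phi_{ij}=\sum_uQ_{iu}R_{ju}.
$$

Its coefficient of $X^{t-1}$ is $4^pz_{ij}$. It has degree less than $2t$ and coefficients of magnitude $2^{O(p')}$. So the pair $(\Phi_{ij},v_j)$ has $n^{o(1)}$ possible values.

Fix one value $(\Phi,v)$, and let $N$ count the visible $j$ that match it. It suffices to estimate every such $N$ with relative error $\epsilon=2^{-2p-4}=n^{-o(1)}$. By (E2), these estimates give $o_i$ within $2^{-p-3}$, and we round as before.

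**Step 2: Fingerprints.** A *test* consists of a prime $m\in(2^\lambda,2^{\lambda+1}]$ and a point $x\in\{1,\dots,2^\lambda\}$. Let $a_j$ be $\mathbf 1[v_j=v]$ times the fraction of tests with $\Phi_{ij}(x)\equiv\Phi(x)\pmod m$. Matching tokens have $a_j=1$.

If $\Phi_{ij}\ne\Phi$, their difference vanishes identically modulo only $O(p')$ of the $\Omega(2^\lambda/\lambda)$ primes. Modulo any other prime, it has fewer than $2t$ roots. So for large $n$, every nonmatching token has

$$
0\le a_j\le\delta:=2^{-\lambda/2}.
$$

For each test, token $j$ forms the one-hot encoding of $(R_{ju}(x)\bmod m)_u$, multiplied by $\mathbf 1[v_j=v]$. Token $i$ forms the indicator of the residue vectors that pass. Thus $a_j$ is a scaled inner product of $0/1$ vectors, whose dimension is $n^{o(1)}$ by (C.2).

By (E1), for any $g\in[0,G]$ a binary head realizes the logits $ga_j$. Its range is at most $G$. With $K=n$ and all values 1, it returns

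$$
o(g)=\frac{Z(g)}{n+Z(g)},\qquad Z(g)=\sum_je^{ga_j}.
$$

**Step 3: Cancelling the nonmatches.** Let $D=\lceil4\nu/\lambda\rceil$ and $\mu=(e^{1/D}-1)^D\ge D^{-D}$. Convexity gives $e^{a/D}-1\le a(e^{1/D}-1)$ for $a\in[0,1]$. Therefore

$$
\sum_{r=0}^D(-1)^{D-r}\binom Dr Z(g+r/D)=\sum_je^{ga_j}(e^{a_j/D}-1)^D=e^g\mu\,(N+E),
\tag{C.3}
$$

where $0\le E\le n\delta^D\le1/n$. Also $(2D)^D=n^{o(1)}$, by (C.2).

**Step 4: Estimation.** Put $g_{\max}=\min(\lfloor G\rfloor-1,\lfloor\ln n\rfloor)$. Run the head at every multiple of $1/D$ in $[0,g_{\max}+1]$, and average $O(\eta^{-2}\log n)$ copies of each. Here $\eta\le1/100$ is chosen below. By Hoeffding's inequality, each average is within $2^{-b}\eta$ of its mean, except with probability $n^{-5}$. Assume that all are.

Token $i$ takes the largest integer $g\in[0,g_{\max}]$ whose estimate is at most $0.9$. One exists because $o(0)\le\frac12$. Then $Z\le28n$ on $[g,g+1]$. Inverting the formula for $o$ recovers each $Z(g+r/D)$ within $O(n2^{-b}\eta)$. So (C.3) estimates $N$ within

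$$
1/n+O\big(\eta(2D)^D\big)\,2^{-b}ne^{-g}.
$$

There are two cases.

- If $g=g_{\max}$, the hypothesis on $G$ and $b$ gives $2^{-b}ne^{-g}\le n^{o(1)}$.
- If $g<g_{\max}$, then $o(g+1)\ge0.89$. Since $\delta(g+1)\le1$, we get $8n\le Z(g+1)\le Ne^{g+1}+3n$. Hence $ne^{-g}\le N$.

A suitable $\eta=n^{-o(1)}$ thus makes the error at most $\epsilon\max(N,1)$. Replacing estimates below $\frac12$ by zero gives relative error $\epsilon$ for every $N$. A union bound over all tokens, heads and layers finishes the proof. ∎

### C.3 Theorem 3.3, Part 1

*Proof.* Put $\chi=e^G4^b/n$. We may assume $\chi<1$, so $G,b=O(\log n)$.

Let $X$ be the bits of the first half, and fix all other inputs. Let $R$ collect the random bits and rounding variables of the second half. List the heads in layer order, and let $Y_h$ be the rounded outputs of head $h$ on the second half. The answers are functions of $R$ and the $Y_h$. Since $R$ is independent of $X$, Fano's inequality gives

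$$
\sum_hH(Y_h\mid R,Y_{<h})\ \ge\ I(X;\text{answers})\ =\ \Omega(n).
\tag{C.4}
$$

Fix a head $h$ of dimension $d_h$. The conditioning determines all states in the second half at the start of its layer. Below, $i$ ranges over the second half and $j$ over the first.

**Step 1: A short description.** Each vector $\zeta_j=(z_{ij}-z_{ii})_i$ has sup norm at most $G$. It lies in an affine space of dimension at most $d_h$, determined by the second-half states. By the volume bound, the set of such vectors has a $1/n$-net of size $(1+4Gn)^{d_h}$. We choose the net from those states alone.

Sample $m\le n$ indices $j$ independently and uniformly. For each, record a net point near $\zeta_j$, and record $v_j$ to accuracy $1/n$. This record has conditional entropy $O(md_h\log n)$.

**Step 2: Prediction.** Fix $i$. Write $w_j=e^{z_{ij}-z_{ii}}$ and $Z=\sum_jw_j$. The unrounded sample gives unbiased estimates of $Z$ and of $\sum_jw_jv_j$. Each has variance at most

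$$
\frac{n}{2m}\sum_jw_j^2\le\frac{e^G}{m}Z^2,
$$

because $(n/2)\max_jw_j\le e^GZ$. All other terms of (2.1), rescaled by $e^{-z_{ii}}$, are known from the second-half states. By (E2), the record yields a prediction $\hat o_i$ with

$$
\mathbb E|\hat o_i-o_i|\le2\sqrt{e^G/m}+O(1/n).
$$

Round $\hat o_i$ with the same variable $U$ that rounds $o_i$. This variable is independent of both numbers. By (E3), the rounded prediction is wrong with probability $O(\pi)$, where $\pi=2^b\sqrt{e^G/m}\ge n^{-1/2}$.

**Step 3: Entropy.** A rounded output has $O(n)$ possible values. By Fano's inequality, its entropy given the rounded prediction is $O(\pi\log n)$. Hence

$$
H(Y_h\mid R,Y_{<h})=O(\log n)\big(md_h+n\sqrt{\chi n/m}\big).
$$

Take $m=\lceil n\chi^{1/3}\rceil$ and sum over the heads. Then (C.4) gives $S\chi^{1/3}\log n=\Omega(1)$, which is the claim. ∎

### C.4 Theorem 3.3, Part 2

*Proof.* Let $\ell=\min(\nu,\lfloor G/\ln2\rfloor-1)$ and $M=n2^{-\ell}$. The hypothesis gives $M\le4^bn^{o(1)}$. Split each name as $x=(x',x'')$, where $x'$ has $\ell$ bits. The block Walsh–Hadamard matrix

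$$
W(x,y)=M^{-1/2}\,\mathbf 1[x'=y']\,(-1)^{x''\cdot y''}
$$

is symmetric and satisfies $W^2=I$.

**Step 1: Applying $W$.** Put $D=\lceil\sqrt\nu\rceil$ and $c=(\ln2)/(2D)$. Cut the name bits into $D$ chunks of at most $D$ bits. Chunk $t$ has parts $x_t'$ and $x_t''$, where $x'_t$ has $\ell_t$ bits and $\sum_t\ell_t=\ell$. For each $\sigma\in\{\pm1\}^D$, use a head with logits

$$
z^\sigma(x,y)=\sum_{t=1}^D\mathbf 1[x_t'=y_t']\big(\ell_t\ln2+c\,\sigma_t(-1)^{x_t''\cdot y_t''}\big).
$$

Here $y$ is the name of the key token, and $x$ is any name chosen by the query token.

The range is at most $(\ell+1)\ln2\le G$. Encoding the chunks of $y$ as one-hot vectors makes $z^\sigma/c$ an integer inner product, with dimension at most $D2^D$ and entries $O(D^2)$. So (E1) makes the head binary.

Every name occurs once. The denominator $Z^\sigma(x)$ is therefore 1 plus a product of sums over single chunks. The query token can compute it, and it is at most $n4^D$. Factoring over the chunks also gives

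$$
\sum_\sigma\Big(\prod_t\sigma_t\Big)e^{z^\sigma(x,y)}=2^\ell(2\sinh c)^D\sqrt M\;W(x,y).
$$

Thus $(Wv)(x)$ is a known linear combination of the $2^D$ head outputs. Its coefficients have magnitude at most

$$
\frac{n4^D}{2^\ell(2c)^D\sqrt M}=\sqrt M\,2^{O(D\log D)}\le2^bn^{o(1)} .
$$

Rounding errors are independent, centered and at most $2^{-b}$. By averaging $n^{o(1)}$ copies, each token obtains $(Wv)(x)$ with a centered error that is subgaussian with parameter $\nu^{-2}$. Given $v$ and the queries, these errors are independent across tokens.

**Step 2: Sending random signs.** Let $v$ be a uniformly random sign vector, indexed by names. In the first layer, each token queries its own name. Together they obtain $u=Wv+e$, where $e$ is the error vector. By Hoeffding's inequality, $\|u\|_\infty\le2\nu$, except with probability $ne^{-\Omega(\nu^2)}$.

Each token writes its entry of $u/(2\nu)$, to accuracy $1/n$, as $\sum_{s=1}^\nu2^{-s}\epsilon_s$ with signs $\epsilon_s$. The second layer applies Step 1 to these $\nu$ sign vectors. Each token now queries its requested name $x$, and obtains

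$$
v(x)+(We)(x)+2\nu e'+O(\nu/\sqrt n).
$$

Both $(We)(x)$ and the new error $e'$ are subgaussian with parameter $\nu^{-2}$. Local arithmetic with $O(\log n)$ bits adds only $o(1)$. So every token recovers its sign $v(x)$, except with probability $ne^{-\Omega(\nu^2)}$.

**Step 3: Sending the data.** Each token draws a private random sign. Run Step 2 twice in parallel, once on these signs and once on their products with the stored bits, written as $\pm1$. Each of the two vectors is uniform. The product of the two received signs is the requested bit. ∎

### C.5 Theorem 3.4

**Lemma C.3 (Spherical Symmetrization).** Let $\mathcal V$ be a space of bounded functions on $\mathbb S^{d-1}$ of dimension at most $r$. Suppose $|F(q,\xi)|\le1$ and $F(q,\cdot)\in\mathcal V$ for every $q$. Let $\varphi(\rho)$ be the mean of $F$ over uniform pairs with $\langle q,\xi\rangle=\rho$. For every $m\ge1$, some polynomial of degree less than $m$ approximates $\varphi$ on $[-\frac12,\frac12]$ within

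$$
\sqrt r\,\big(2^{-m/2}+2e^{-(d-1)/8}\big).
$$

*Proof.* The marginal law of $\xi$ is uniform, so we may work in $L^2$. Write $F(q,\xi)=\sum_ac_a(q)f_a(\xi)$ in an orthonormal basis of $\mathcal V$. Then $\sum_a\|c_a\|_2^2\le1$.

Let $\Pi_l$ project onto the harmonics of degree $l$. By (F2),

$$
\varphi=\sum_l\gamma_lP_l,\qquad\gamma_l=\sum_a\langle\Pi_lc_a,\Pi_lf_a\rangle .
$$

Cauchy–Schwarz gives $\sum_l|\gamma_l|\le\sum_a\|c_a\|_2\le\sqrt r$. Drop the terms with $l\ge m$ and apply the bound in (F2). ∎

*Proof of Theorem 3.4.* Let $\kappa=\lceil\nu/8\rceil$. By (F1), there is a polynomial $\pi$ of degree $D=O(G+\log n)$ such that, for $|s|\le G+\ln n$,

$$
0\le\pi(s)\le1,\qquad\pi(s)\ge\tfrac12\ \text{ if }s\ge0,\qquad\pi(s)\le n^{-1/2}\ \text{ if }s\le-\tfrac14\ln n .
$$

Put $r=(S+1)^D$ and

$$
m=\lceil\log r\rceil+6\kappa=O\big((G+\log n)\log2S\big).
$$

Suppose that $m\le c_0\min(1/\Delta,d)$ for a sufficiently small constant $c_0$. We show that detection fails.

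**Step 1: Two distributions.** Put $\rho_t=(1-t)\Delta$ for $0\le t\le\kappa$. These points lie in $[-\frac14,\frac14]$. Draw $q$ uniformly. To draw a *background* pattern, choose $t\in\{1,\dots,\kappa\}$ uniformly, and then choose a uniform unit vector with similarity $\rho_t$ to $q$.

The negative instance has $n$ background patterns, independent given $q$. The positive instance replaces the pattern at a uniform position $J$ by a fresh uniform pattern $\xi^*$ of similarity $\Delta$.

Run the network on the negative instance, and fix one probe. Let $z(j,\xi)$ be its logit function in that run. Define

$$
Z=\sum_je^{z(j,\xi_j)},\qquad\tau=\ln Z-\tfrac14\ln n .
$$

Then $|z(j,\xi)-\tau|\le G+\ln n$ for all $j$ and $\xi$. Put

$$
F(q,\xi)=\mathbb E\Big[\frac1n\sum_j\pi\big(z(j,\xi)-\tau\big)\ \Big|\ q\Big],
$$

where the expectation is over the negative run. We have $0\le F\le1$.

Consider the monomials of degree at most $D$ in the coordinates of this probe's key, each averaged over $j$. There are at most $r$ of them, and $F(q,\cdot)$ lies in their span. So Lemma C.3 applies to $F$, and gives a function $\varphi\ge0$.

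**Step 2: The background.** At most $\sqrt n$ stored patterns have logit above $\tau-\frac14\ln n$, because each contributes more than $Z/\sqrt n$ to $Z$.

The sets $\{z>s\}$ are halfspaces in the key, so they form a class of VC dimension at most $S+1$. Conditionally on $q$, (F4) holds uniformly over this class. It therefore covers the adaptively chosen query vector. Evaluating $\pi$ on a fresh background pattern gives

$$
\frac1\kappa\sum_{t=1}^\kappa\varphi(\rho_t)\le2n^{-1/2}+O\big(\sqrt{S\log n/n}\big)\le n^{-2/5+o(1)} .
\tag{C.5}
$$

**Step 3: The relevant pattern.** Since $m\le c_0d$, Lemma C.3 approximates $\varphi$ within $3\cdot8^{-\kappa}$ by a polynomial of degree less than $m$. That polynomial is bounded by 2 on $[-\frac12,\frac12]$. By (F3) and $m\Delta\le c_0$,

$$
\Big|\sum_{t=0}^\kappa(-1)^t\binom\kappa t\varphi(\rho_t)\Big|\le2(Cm\Delta)^\kappa+3\cdot4^{-\kappa}\le5n^{-1/4}.
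$$

Combining this with (C.5) and $2^\kappa\le2n^{1/8}$ yields $\varphi(\Delta)=O(n^{-1/4})$. Given $q$, the pair $(J,\xi^*)$ is independent of the negative run. Hence

$$
\Pr\big(z(J,\xi^*)\ge\tau\big)\le2\varphi(\Delta)=O(n^{-1/4}).
$$

**Step 4: Coupling.** Keep the query vector of the negative run. By (E2), replacing $\xi_J$ with $\xi^*$ changes the output of the probe by at most

$$
2\big(e^{z(J,\xi_J)}+e^{z(J,\xi^*)}\big)/Z .
$$

The term $e^{z(J,\xi_J)}/Z$ has mean $1/n$. The term $e^{z(J,\xi^*)}/Z$ is at most $n^{-1/4}$ outside the event in Step 3.

Run both instances with the same random bits and rounding variables. They use the same query vectors until a rounded output differs. By (E3), the first difference occurs at a given probe with probability $O(2^bn^{-1/4})$.

There are at most $S$ probes. The two answers therefore differ with probability $O(S2^bn^{-1/4})=o(1)$. Detection requires them to differ with probability at least $1/3$, a contradiction. ∎
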